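# On the Largest Number of Directional Stationary Values of Piecewise Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cui and Pang proved that several non-convex piecewise programs have finitely many directional stationary values. This paper determines how many there can be. Consider a maximum of $k_1$ quadratics minus a maximum of $k_2$ quadratics, in $n$ variables and under $m$ linear inequalities. We show that the largest number of values taken at directional stationary points with at most $r$ active pieces in the first maximum is
$$(1+o(1))\;k_2\,2^m\binom{k_1}{r}\frac{(2n)^{r-1}}{(r-1)!}$$
as $n\to\infty$ with $r$ and $m$ fixed, uniformly in $k_1\ge r$ and $k_2$. For a quadratic objective with one two-sided quadratic constraint, we obtain the exact maximum $2n+2$ under Abadie's constraint qualification. For least-squares piecewise affine regression with fixed dimension and numbers of pieces, we find the worst-case order of growth in the sample size.

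## 1 Introduction.

In experiments with piecewise affine regression, Cui and Pang [3] saw hundreds of starting points lead to only a few clusters of final objective values. This prompted them to extend a lemma of Luo and Tseng [13, Lemma 3.1], by which a quadratic program has finitely many stationary values. They obtained finiteness for difference-max quadratic programs at points with at most two active pieces in the first maximum, for programs with a two-sided quadratic constraint, and for the regression problem [3, Propositions 8, 13 and 16]. They also conjectured that the restriction to two active pieces is unnecessary. That qualitative statement follows from the Sard theorem for definable functions [2], which gives no count. Our goal is to find the best bounds that can replace "finitely many" in these results.

The main result, Proposition 7, gives the asymptotically exact count in high dimension for any fixed bound $r$ on the number of active pieces. It rests on an explicit example in which *every* set of $r$ pieces is the active set of nearly as many stationary points as its stationarity equations generically have complex solutions. The dimension needed for this does not depend on the total number of pieces. The two-sided constraint behaves differently: Proposition 9 shows that only about half of the complex count can be attained. Finally, Proposition 10 gives the worst-case exponent of the sample size for regression. It is attained by local minima, for data arbitrarily close to noiseless. Earlier work is discussed after each of these propositions.

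## 2 Difference-Max Programs and Regular Stationary Points.

Throughout, a *quadratic* is a real polynomial of degree at most two, and $[k]\triangleq\{1,\dots,k\}$. Consider
$$\operatorname*{minimize}_{x\in X}\quad \psi(x)\triangleq\max_{i\in[k_1]}q_i(x)-\max_{j\in[k_2]}p_j(x),\tag{1}$$
where the $q_i$ and $p_j$ are quadratics and $X\subseteq\mathbb R^n$ is defined by $m\ge0$ linear inequalities. A point $\bar x\in X$ is *d(irectional)-stationary* if $\psi'(\bar x;x-\bar x)\ge0$ for all $x\in X$. Let $\mathcal A(x)\triangleq\operatorname{argmax}_i q_i(x)$. For $1\le r\le k_1$, let $V_r(n,k_1,k_2,m)$ be the supremum, over all such programs, of the cardinality of
$$\{\psi(x)\mid x\text{ is d-stationary and }|\mathcal A(x)|\le r\}.$$
Thus [3, Proposition 8] concerns $r=2$, and the conjecture in [3] concerns $r=k_1$. Adding unused variables shows that $V_r$ is nondecreasing in $n$.

Our first lemma combines the reductions of [3, Lemmas 1 and 7] with Carathéodory's theorem.

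**Lemma 1.** Let $\bar x$ be d-stationary for (1), and let $p_j$ be active at $\bar x$. Let $E$ be the affine subspace on which the inequalities active at $\bar x$ hold as equations. For some nonempty $I\subseteq\mathcal A(\bar x)$, the gradients at $\bar x$ of the restrictions $(q_i-p_j)|_E$, $i\in I$, are affinely independent and have $0$ in their convex hull.

**Proof.** Every direction $v$ parallel to $E$ is feasible at $\bar x$, so
$$0\le\psi'(\bar x;v)\le\max_{i\in\mathcal A(\bar x)}\nabla(q_i-p_j)(\bar x)^\top v.$$
By separation, $0$ lies in the convex hull of the restricted gradients. Take a minimal subfamily with this property. $\square$

For lower bounds we use points that survive perturbation. Call $x$ a *regular stationary point* of $\max_i q_i$ *with active set $I$* if $\mathcal A(x)=I$ and the square system
$$\sum_{i\in I}\lambda_i\nabla q_i(x)=0,\qquad q_i(x)=t\quad(i\in I),\qquad\sum_{i\in I}\lambda_i=1\tag{2}$$
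has a solution $(x,\lambda,t)$ with all $\lambda_i>0$ and a nonsingular Jacobian. Such a point is d-stationary on $\mathbb R^n$. Nonsingularity forces the active gradients to be affinely independent, so $x$ determines $\lambda$. By the implicit function theorem, a regular stationary point persists, with the same active set, under small changes of the coefficients.

**Lemma 2.** Given finitely many distinct regular stationary points, an arbitrarily small linear function can be added to all the $q_i$ so that the perturbed points have pairwise distinct values.

**Proof.** Choose $a$ so that $a^\top x$ is different at each of the points, and add $\delta a^\top x$ to every piece. Along a solution branch of (2) we have $t=\sum_i\lambda_i(q_i(x)+\delta a^\top x)$. By (2), $dt/d\delta=a^\top x$ at $\delta=0$. These derivatives are distinct, so the values are distinct for small $\delta>0$. $\square$

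The next lemma accounts for the second maximum and the linear inequalities at the cost of $m+1$ variables.

**Lemma 3.** Let $F\subset\mathbb R$ be finite. On $\mathbb R\times\mathbb R^m_+$ there is a function $\Phi$, equal to a quadratic minus a maximum of $k_2$ affine functions, with $k_22^m$ d-stationary points $\zeta$ such that the $k_22^m|F|$ sums $v+\Phi(\zeta)$, $v\in F$, are distinct.

**Proof.** For positive $\alpha_0,\dots,\alpha_m$, let
$$\Phi(s,\xi)\triangleq\alpha_0\min_{j\in[k_2]}\Big[(s-j)^2+\frac{j}{2k_2}\Big]-\sum_{l=1}^m\alpha_l(\xi_l-1)^2 .$$
This function has the required form. Every point of $[k_2]\times\{0,1\}^m$ is d-stationary, because only the $j$-th term attains the minimum at $s=j$. Choosing $\alpha_0,\dots,\alpha_m$ successively large makes the sums distinct. $\square$

## 3 Linearly Constrained Difference-Max Programs.

We begin with the upper bound. Nie and Ranestad [14, Section 3.2] showed that a generic quadratic has $2^{s}\binom ns$ complex critical points on a generic intersection of $s$ quadrics. The same number bounds the critical *values* in our setting, without genericity and even when the stationary points are not isolated.

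We use two standard facts. Define the degree of a complex affine algebraic set as the sum of the degrees of its irreducible components.

* Bézout's inequality $\deg(Y\cap Z)\le\deg Y\cdot\deg Z$ holds for all such sets [9, Theorem 1].
* For $1\le s\le\nu+1$, the $\nu\times s$ matrices of rank less than $s$ form an irreducible variety of degree $\binom{\nu}{s-1}$ [8, Example 19.10].

**Proposition 4.** For $1\le r\le k_1$,
$$V_r(n,k_1,k_2,m)\le k_2\,2^m\sum_{s=1}^r\binom{k_1}{s}\,2^{s-1}\binom n{s-1}.$$

**Proof.** Fix $j$, $E$ and $I=\{i_0,\dots,i_{s-1}\}$ arising from Lemma 1. It suffices to show that the points giving this triple have at most $2^{s-1}\binom n{s-1}$ values. Identify $E$ with $\mathbb R^\nu$, where $s-1\le\nu\le n$. On $E$, put $f_0\triangleq q_{i_0}-p_j$ and $f_l\triangleq q_{i_l}-q_{i_0}$ for $1\le l<s$. At each of the points in question, $\psi=f_0$ and the gradients $\nabla f_1,\dots,\nabla f_{s-1}$ are linearly independent. Moreover, each lies in
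$$W\triangleq\{x\in\mathbb C^\nu\mid f_1(x)=\dots=f_{s-1}(x)=0,\ \operatorname{rank}[\nabla f_0(x),\dots,\nabla f_{s-1}(x)]<s\}.$$

The matrix here is an affine function of $x$, so its graph is an affine subspace of $\mathbb C^\nu\times\mathbb C^{\nu\times s}$. Applying the two facts in that space shows that $W$ has at most $2^{s-1}\binom\nu{s-1}$ irreducible components.

Let $Y$ be a component containing one of our points. The smooth points of $Y$ at which $\nabla f_1,\dots,\nabla f_{s-1}$ are independent form a connected dense subset of $Y$. There $\nabla f_0$ is a linear combination of these gradients, so $df_0$ vanishes on the tangent space of $Y$. Hence $f_0$ is constant on $Y$. $\square$

### 3.1 Filling all active sets at once.

To approach this bound, almost all solutions of (2) must be real, have positive multipliers, and lie on the upper envelope of the pieces. This must happen for almost all $r$-sets $I$, with the same variables serving them all.

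The basic mechanism is the following. Suppose a block of variables $z$ enters $q_i$ only as $z^\top P_iz$. Then $z$ can be nonzero in a solution of (2) only if $\sum_i\lambda_iP_i$ is singular. For scalars $P_i$ and $P_j$, singularity with positive weights requires opposite signs, which cannot hold for all pairs among three or more pieces. We therefore use $2\times2$ blocks:
$$P_i\triangleq\begin{pmatrix}1&i\\ i&i^2-\frac19\end{pmatrix},\qquad \det(P_i+\rho P_j)=(i-j)^2\rho-\tfrac19(1+\rho)^2.\tag{3}$$
For distinct integers $i,j$, this determinant is negative at $\rho=0$, positive at $\rho=1$, and negative for large $\rho$. Both of its roots are therefore positive and simple.

Fix positive integers $k\ge r$ and $L\ge r-1$. For a parameter $K>1$, define
$$P_{ib}\triangleq K^{ib}P_i,\qquad S_b(\lambda)\triangleq\sum_{i}\lambda_iP_{ib}\qquad(i\in[k],\ b\in[L]).$$
Let $\Delta_I$ be the set of probability vectors whose support is exactly $I$. When $r=1$, the set $B$ below is empty and the conditions on its elements are void.

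**Lemma 5.** Let $K$ be sufficiently large. For every $I\subseteq[k]$ with $|I|=r$ and every $B\subseteq[L]$ with $|B|=r-1$, there are $2^{r-1}$ distinct points $\lambda\in\Delta_I$ such that:

(a) $S_b(\lambda)$ is nonsingular for $b\notin B$;

(b) for $b\in B$, the kernel of $S_b(\lambda)$ is spanned by a unit vector $v_b$ whose second coordinate is nonzero;

(c) the vectors $(v_b^\top P_{ib}v_b)_{i\in I}$, $b\in B$, together with the vector of all ones, form a basis of $\mathbb R^I$.

**Proof.** Write $I=\{i_1<\dots<i_r\}$ and $B=\{b_1<\dots<b_{r-1}\}$. The functions
$$\rho_s\triangleq K^{(i_{s+1}-i_s)b_s}\,\lambda_{i_{s+1}}/\lambda_{i_s},\qquad s\in[r-1],$$
define a diffeomorphism from $\Delta_I$ onto $(0,\infty)^{r-1}$. In $S_b(\lambda)$, the coefficient of $P_{i_{s+1}}$ divided by that of $P_{i_s}$ is $\rho_sK^{(i_{s+1}-i_s)(b-b_s)}$. As $K\to\infty$ with $\rho$ fixed, this ratio tends to $\infty$ if $b_s<b$, and to $0$ if $b_s>b$.

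Given $b$, let $s-1$ be the number of elements of $B$ smaller than $b$. Then
$$\frac{S_b(\lambda)}{\lambda_{i_s}K^{i_sb}}\ \longrightarrow\ \begin{cases}P_{i_s}+\rho_sP_{i_{s+1}}&\text{if }b=b_s,\\ P_{i_s}&\text{if }b\notin B.\end{cases}$$
Each discarded coefficient is a Laurent monomial in $\rho$ times a negative power of $K$. Thus the convergence is in $C^1$ on compact sets.

By (3), the limiting equations $\det(P_{i_s}+\rho_sP_{i_{s+1}})=0$, $s\in[r-1]$, have $2^{r-1}$ positive solutions, each with a nonsingular diagonal Jacobian. For large $K$, the equations $\det S_b(\lambda)=0$, $b\in B$, therefore have $2^{r-1}$ solutions at which their differentials along $\Delta_I$ are independent. These solutions satisfy (a) because $\det P_i=-1/9$.

The upper left entry of $S_b(\lambda)$ is positive, which gives (b). For $b\in B$, the matrix $S_b$ has rank one and nonzero trace, and its adjugate is $(\operatorname{tr}S_b)\,v_bv_b^\top$. Consequently
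$$\partial\det S_b/\partial\lambda_i=(\operatorname{tr}S_b)\,v_b^\top P_{ib}v_b .$$
Hence (c) restates the independence of the differentials. There are finitely many pairs $(I,B)$, so one $K$ serves them all. $\square$

Fix such a $K$ and a positive integer $M$. The variables of our example are
$$u\in\mathbb R^r,\qquad y_b\in\mathbb C^2\cong\mathbb R^4\quad(b\in[L]),\qquad z_{bc}\in\mathbb R^2\quad(b\in[L],\ c\in[M]).$$
Let $\pi_u(\theta)\triangleq\theta^r+u_1\theta^{r-1}+\dots+u_r$, let $\iota\triangleq\sqrt{-1}$, and let $e_2\triangleq(0,1)^\top$. Transposes involve no conjugation. For parameters $\eta>0$ and $\varepsilon\ge0$, define the real quadratics
$$\begin{aligned}\varphi_i(u,y)&\triangleq-\pi_u(i)^2+\sum_{b=1}^L\operatorname{Re}\big[y_b^\top(P_{ib}+\iota\eta\,\mathrm{Id})\,y_b-2\eta\,e_2^\top y_b\big],\\ q_i(u,y,z)&\triangleq\varphi_i(u,y)+\sum_{b=1}^L\sum_{c=1}^Mz_{bc}^\top(P_{ib}+c\,\varepsilon\,\mathrm{Id})\,z_{bc}.\end{aligned}\tag{4}$$

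The blocks $z_{bc}$ produce the many solutions. When $S_b(\lambda)$ is singular, $y_b$ will be close to an imaginary multiple of its kernel vector, and a real $z_{bc}$ can cancel its contribution to all pieces at once. The variable $u$ keeps the pieces outside $I$ inactive.

**Proposition 6.** Let $r,k,L,M$ be positive integers with $k\ge r$ and $L\ge r-1$. There are $k$ quadratics in $r+2L(M+2)$ variables such that every $r$-element set $I\subseteq[k]$ is the active set of at least
$$\binom L{r-1}(4M)^{r-1}$$
regular stationary points of their maximum. All these points, over all $I$, have distinct values.

**Proof.** We use (4), choosing first $\eta$ and then $\varepsilon$. Fix a triple $(I,B,\lambda)$ from Lemma 5, and write $S_b=S_b(\lambda)$.

• **Step 1: the variables $u$ and $y$.** The Hessian of $\sum_i\lambda_i\varphi_i$ is nonsingular. Indeed, it is negative definite in $u$, since a nonzero polynomial of degree less than $r$ cannot vanish on $I$. In $y_b$, the function is the real part of a holomorphic quadratic with the nonsingular matrix $S_b+\iota\eta\,\mathrm{Id}$. The unique critical point is given by
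$$\pi_u(\theta)=\prod_{i\in I}(\theta-i),\qquad y_b=\eta\,(S_b+\iota\eta\,\mathrm{Id})^{-1}e_2 .$$

For $b\in B$, put $w_b\triangleq(e_2^\top v_b)v_b$, which is nonzero by Lemma 5(b), and put $g_{ib}\triangleq w_b^\top P_{ib}w_b$. Diagonalizing $S_b$ shows that, as $\eta\downarrow0$, we have $y_b\to0$ for $b\notin B$ and $y_b\to-\iota w_b$ for $b\in B$. Hence at the critical point,
$$\varphi_i(u,y)\ \longrightarrow\ -\pi_u(i)^2-\sum_{b\in B}g_{ib}\qquad\text{for every }i\in[k].\tag{5}$$

By Lemma 5(c), the linear system
$$\varphi_i(u,y)+\sum_{b\in B}\tau_b\,g_{ib}=t\qquad(i\in I)\tag{6}$$
has a unique solution $(\tau,t)$. Its matrix does not depend on $\eta$, so (5) gives $\tau_b\to1$ and $t\to0$. For $l\notin I$, it follows that
$$\varphi_l(u,y)+\sum_{b\in B}\tau_b\,g_{lb}-t\ \longrightarrow\ -\pi_u(l)^2\le-1.\tag{7}$$
Fix $\eta>0$ so small that, for each of the finitely many triples $(I,B,\lambda)$, all $\tau_b$ are positive and all left sides in (7) are negative.

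• **Step 2: regular points of a reduced problem.** Choose a map $c:B\to[M]$. Retain $u$, $y$ and the blocks $z_b\triangleq z_{b,c(b)}$ for $b\in B$, and set all other blocks to zero. Take $\varepsilon=0$, take $(u,y)$ from Step 1, and let
$$z_b=\pm\sqrt{\tau_b}\,w_b\qquad(b\in B)$$
with any of the $2^{r-1}$ choices of signs. Since $S_bw_b=0$, this point solves (2) by (6). Its active set is exactly $I$ by (7).

To prove regularity in the retained variables, let $(\dot u,\dot y,\dot z,\dot\lambda,\dot t)$ be in the kernel of the Jacobian of (2). The rows belonging to $z_b$ read
$$S_b\dot z_b+\sum_{i\in I}\dot\lambda_iP_{ib}z_b=0.$$
Multiplying by $w_b^\top$ gives $\sum_i\dot\lambda_ig_{ib}=0$. Since also $\sum_i\dot\lambda_i=0$, Lemma 5(c) yields $\dot\lambda=0$. Step 1 then gives $\dot u=0$ and $\dot y=0$, while $\dot z_b=\theta_bz_b$ for some scalars $\theta_b$. The linearized equations $q_i=t$ become
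$$2\sum_{b\in B}\theta_b\tau_b\,g_{ib}=\dot t\qquad(i\in I).$$
By Lemma 5(c) again, all $\theta_b$ and $\dot t$ vanish.

• **Step 3: the full problem.** For small $\varepsilon>0$, all points of Step 2 persist in their reduced problems, with $z_b\ne0$ and with multipliers $\lambda^\varepsilon\to\lambda$. Each omitted block enters (4) only through a separate quadratic form. Padding with zeros therefore gives a solution of (2) for the full problem, with the same active set.

The full Jacobian is the direct sum of the reduced Jacobian and the matrices $2(S_b(\lambda^\varepsilon)+c'\varepsilon\,\mathrm{Id})$ of the omitted blocks $z_{bc'}$. For $b\notin B$, these are nonsingular for small $\varepsilon$ by Lemma 5(a). For $b\in B$, one eigenvalue of $S_b(\lambda^\varepsilon)$ is exactly $-c(b)\varepsilon$, because $z_b\ne0$. The other stays away from zero as $\varepsilon\downarrow0$. So these matrices are nonsingular for $c'\ne c(b)$ as well, and all the points are regular.

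• **Step 4: counting.** For each $I$ there are $\binom L{r-1}$ sets $B$, $M^{r-1}$ maps $c$, $2^{r-1}$ multipliers $\lambda$, and $2^{r-1}$ choices of signs. Different choices give different points. Indeed, the nonzero blocks of $z$ determine $(B,c)$, a regular point determines its multiplier, and different signs give different $z$. Lemma 2 now separates the values. $\square$

### 3.2 The sharp count.

We can now prove the main result. Neither error term depends on $k_1$ or $k_2$.

**Proposition 7.** For all integers $k_1\ge r\ge1$, $k_2\ge1$, $m\ge0$ and $n\ge r^2$,
$$1-\frac{15\,r^{3/2}}{\sqrt n}-\frac{rm}{n}\ \le\ \frac{V_r(n,k_1,k_2,m)}{k_2\,2^m\binom{k_1}{r}\,(2n)^{r-1}/(r-1)!}\ \le\ 1+\frac{r^2}{n}.$$

**Proof.** Put $U_s\triangleq\binom{k_1}s(2n)^{s-1}/(s-1)!$. For $2\le s\le r$,
$$\frac{U_{s-1}}{U_s}=\frac{s(s-1)}{2n(k_1-s+1)}\le\frac{r^2}{2n}\le\frac12 .$$
Proposition 4 thus gives $V_r\le k_22^m\sum_{s\le r}U_s\le k_22^mU_r(1+r^2/n)$.

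For the lower bound, we may assume that its left side is positive. Take
$$L\triangleq\lceil\sqrt{rn}\,\rceil,\qquad M\triangleq\Big\lfloor\frac{n-r-m-1}{2L}\Big\rfloor-2 .$$
Then $L\ge r$ and
$$2LM\ge n-r-m-1-6L\ge n-m-14\sqrt{rn}>0,$$
so $M\ge1$. Take the example of Proposition 6 with $k=k_1$, and add to it the function $\Phi$ of Lemma 3 in $m+1$ new variables. This is a program of the form (1) in at most $n$ variables. Pairs of d-stationary points of the two summands are d-stationary for the sum, and the active sets of the first maximum are unchanged. Hence
$$V_r\ge k_2\,2^m\binom{k_1}r\binom L{r-1}(4M)^{r-1}\ge k_2\,2^m\,U_r\Big(1-\frac{r^2}{2L}\Big)\Big(1-\frac{m+14\sqrt{rn}}{n}\Big)^{r-1}.$$
Bernoulli's inequality completes the proof. $\square$

In particular, for fixed $m$ and $n\to\infty$, the finite set in [3, Proposition 8] has worst-case size
$$(1+o(1))\;2^m\,k_2\,k_1(k_1-1)\,n,$$
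uniformly in $k_1\ge2$ and $k_2$. If $k_1$ is also fixed, the set of all d-stationary values has worst-case size $(1+o(1))\,2^mk_2\,(2n)^{k_1-1}/(k_1-1)!$. The enumeration of pieces and active constraints used in [3] is therefore asymptotically lossless.

The closest earlier counts are the following. Guo, Jiao and Kim [7, Proposition 3.4] bound the number of components of the critical set of continuous selections of polynomials. Their bound is exponential in $n$ even for quadratics. The formula of Nie and Ranestad [14] is sharp over $\mathbb C$, but does not address reality, multiplier signs or inactive constraints. Over $\mathbb R$, the largest total Betti number of an intersection of $r\ge2$ quadrics in projective $n$-space has order $n^{r-1}$ (see Lerario [11]), and three quadrics can have order $n^2$ components [4]. These topological results concern one system of equations, whereas Proposition 6 treats all active sets of a given size together.

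Two ingredients of our construction are classical. The weights $K^{ib}$ are a degeneration of the kind used in Viro's patchworking [17]. The term $-\pi_u(i)^2$ comes from the proof that cyclic polytopes are neighborly [6].

We do not claim that the constructed points are local minimizers. Nor does Proposition 7 give the exact value of $V_r$, or its asymptotics when $r$ is comparable to $n$.

## 4 Programs with a Two-Sided Quadratic Constraint.

We turn to the program of [3, Section 4]:
$$\operatorname*{minimize}_{x\in X}\quad q_0(x)-\max_{j\in[k_2]}p_j(x)\qquad\text{subject to}\quad\beta_1\le q(x)\le\beta_2 .\tag{8}$$
Here $q_0$, $q$ and the $p_j$ are arbitrary quadratics, and $X$ is as in (1). A feasible point is *B-stationary* if the directional derivative of the objective is nonnegative on the tangent cone of the feasible set. Abadie's constraint qualification (CQ) says that this cone equals the cone defined by the linearized active constraints.

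For $k_2=1$ and $m=0$, the generic complex count is $4n+1$: there are $2n$ critical points on each boundary quadric and one unconstrained critical point. The true maximum turns out to be $2n+2$.

The obstruction is the following lemma. It is an inequality of the type supplied by Klein's formula for real plane curves [10, 18], applied to the graph of a rational function. We give a direct proof.

**Lemma 8.** Let $g$ be a real rational function that is not affine. Suppose that it has $\nu$ poles in $\mathbb C$, counted with multiplicity, and that $g(\lambda)=O(|\lambda|^{\kappa+1})$ at infinity for an integer $\kappa\ge0$. Then at most $2\nu+\kappa-1$ real numbers are poles of $g$ or zeros of $g''$.

**Proof.** Away from the poles, consider the second divided difference $G(\lambda)\triangleq g[\lambda,\lambda,\bar\lambda]$. It is continuous and equals $g''(\lambda)/2$ on the real axis. Elsewhere,
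$$G(\lambda)=\frac1{\lambda-\bar\lambda}\Big(g'(\lambda)-\frac{\operatorname{Im}g(\lambda)}{\operatorname{Im}\lambda}\Big).\tag{9}$$
Adding a real affine function to $g$ does not change $G$. We compute the winding numbers of $G$ about $0$ along positively oriented circles.

Let $w=\lambda-a$ with $a$ real. The divided differences of $w^j$ for $j\ge2$, and of $w^{-j}$ for $j\ge1$, are respectively
$$\sum_{s=0}^{j-2}(s+1)\,w^s\bar w^{\,j-2-s}\qquad\text{and}\qquad\frac1{w^2\bar w}\sum_{s=0}^{j-1}(s+1)\,w^{-s}\bar w^{-(j-1-s)}.$$
By the Eneström–Kakeya theorem, all zeros of $\sum_{s=0}^l(s+1)\zeta^s$ lie in $|\zeta|<1$. Hence these two functions do not vanish for $w\ne0$, and their winding numbers around $w=0$ are $j-2$ and $-j$.

The divided difference of $w^l$ is positively homogeneous of degree $l-2$ and has modulus at most $l^2|w|^{l-2}$. Thus, at a real point or at infinity, the leading non-affine term of the Laurent series of $g$ determines the winding number. We conclude that:

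* a real zero of $g''$ is an isolated zero of $G$ of index at least $1$;
* a real pole of order $j$ has index $-j$;
* on all large circles, $G$ is nonzero and has winding number at most $\kappa-1$.

At a nonreal pole of order $j$, the term $g'$ dominates in (9), so the index is $-(j+1)$.

At a nonreal zero $\lambda_0$ of $G$, both $g'(\lambda_0)$ and $g(\lambda_0)-\lambda_0g'(\lambda_0)$ are real by (9). After subtracting a real affine function, $g$ therefore vanishes at $\lambda_0$ to some order $j\ge2$. Again $g'$ dominates in (9), so this zero is isolated and has index $j-1\ge1$.

The indices of all zeros and poles add up to the winding number on a large circle. If $j_a$ denotes the order of the pole $a$, the number of real zeros of $g''$ is consequently at most
$$\kappa-1+\sum_{a\text{ real}}j_a+\sum_{a\text{ nonreal}}(j_a+1).$$
Adding the number of real poles gives at most $\kappa-1+\sum_a(j_a+1)\le\kappa-1+2\nu$. $\square$

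**Proposition 9.** If Abadie's CQ holds at all B-stationary points of (8), then there are at most $k_22^m(2n+2)$ B-stationary values. For $k_2=1$ and $m=0$, the bound $2n+2$ is attained for every $n\ge1$. For arbitrary $k_2$ and $m$, and $n\ge m+2$, there are instances satisfying the CQ with at least $k_22^m(2n-2m)$ values.

**Proof.** Under the CQ, a B-stationary point satisfies the Karush–Kuhn–Tucker conditions for $f\triangleq q_0-p_j$, where $p_j$ is any active piece. Restrict to the affine subspace of its active linear inequalities. There are at most $k_22^m$ choices of the piece and the subspace. It thus suffices to show that a quadratic $f$ on $\mathbb R^n$ takes at most $2n+2$ values at solutions of
$$\nabla f(x)+\lambda\nabla q(x)=0,\qquad q(x)=\beta_2\ \text{ if }\lambda>0,\qquad q(x)=\beta_1\ \text{ if }\lambda<0.\tag{10}$$

Call $\lambda\in\mathbb R$ a *multiplier* if (10) has a solution. Each multiplier gives just one value of $f$, because the quadratic $f+\lambda q$ has only one stationary value and $\lambda q(x)$ is prescribed. Write
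$$f+\lambda q=\tfrac12x^\top H(\lambda)x+h(\lambda)^\top x+\gamma(\lambda),$$
and let $\rho$ be the rank of $H$ over the field $\mathbb R(\lambda)$.

If $[H\ h]$ has rank $\rho+1$ over this field, every multiplier is a root of a fixed nonzero minor of degree at most $n$. There are then at most $n$ values. So assume that $[H\ h]$ has rank $\rho$.

Since $H$ is symmetric, it has a principal $\rho\times\rho$ submatrix $H_{SS}$ whose determinant $\delta(\lambda)$ is not identically zero. (Take $\delta=1$ if $\rho=0$.) Put
$$g\triangleq\gamma-\tfrac12h_S^\top H_{SS}^{-1}h_S .$$
The polynomial $\delta g$ has degree at most $\rho+1$, so $g=O(|\lambda|^{\kappa+1})$ with $\kappa\triangleq n-\deg\delta$. Let $\nu$ be the number of poles of $g$, counted with multiplicity.

Where $\delta(\lambda)\ne0$, the rows indexed by $S$ span all rows of $[H(\lambda)\ h(\lambda)]$. Each choice of the coordinates outside $S$ then determines a stationary point $x$ of $f+\lambda q$. This point depends smoothly on $\lambda$, and the stationary value is $g(\lambda)$. Differentiating shows that every such point satisfies
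$$q(x)=g'(\lambda).\tag{11}$$

Call a multiplier $\lambda_0$ *exceptional* if $\delta(\lambda_0)=0$, and let $\chi$ be the number of exceptional multipliers. Translate the origin to a stationary point of $f+\lambda_0q$. This leaves $H$, the ranks and $g$ unchanged, and makes $h$ divisible by $\lambda-\lambda_0$. The pole order of $g$ at $\lambda_0$ (zero if there is no pole) is therefore strictly less than the multiplicity of $\lambda_0$ in $\delta$. Hence
$$\nu+\chi\le\deg\delta\le n.$$

If $g$ is affine, (11) shows that all non-exceptional multipliers give the single value $g-\lambda g'=g(0)$. There are then at most $n+1$ values.

Otherwise, by Lemma 8, the real line minus the poles can be partitioned into at most $2\nu+\kappa$ intervals on which $g'$ is strictly monotone. By (10) and (11), an interval not containing $0$ contains at most one non-exceptional multiplier. The interval containing $0$, if there is one, contains at most three. The number of values is thus at most
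$$2\nu+\kappa+2+\chi\ \le\ \nu+n+2\ \le\ 2n+2 .$$

To attain the bound, take a small $\varepsilon>0$ and consider
$$\text{minimize}\quad f(x)\triangleq-\sum_{i=1}^ni\,(x_i-\varepsilon)^2\qquad\text{subject to}\quad\varepsilon^2/4\le\|x\|^2\le1 .$$
The active constraint gradient never vanishes, so the CQ holds. There are three kinds of B-stationary points.

* At $\varepsilon=0$, the points $\pm e_i$ are nondegenerate critical points on the unit sphere, with multiplier $i>0$. They persist, with values $-i\pm2i\varepsilon+O(\varepsilon^2)$.
* The interior point $(\varepsilon,\dots,\varepsilon)$ has value $0$.
* The maximizer of $f$ on the ball $\|x\|\le\varepsilon/2$ lies on its boundary and satisfies (10) with $\lambda<0$. Its value is negative and of order $\varepsilon^2$.

These $2n+2$ values are distinct. The last assertion follows by taking this example in dimension $n-m-1$ and adding the function of Lemma 3. The active constraint gradients remain linearly independent. $\square$

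For the unit sphere, the bound $2n$ goes back to Forsythe and Golub [5]. For the ball, the bound $2n+1$ appears in Lucidi, Palagi and Roma [12]. Global optimality for the two-sided indefinite problem is studied by Pong and Wolkowicz [15]. Proposition 9 shows that, under the CQ, allowing an indefinite constraint with two bounds raises the maximum for the ball by only one.

## 5 Application to Piecewise Affine Regression.

Given samples $(x^\ell,y_\ell)\in\mathbb R^d\times\mathbb R$ for $\ell\in[N]$, the regression problem of [3, Section 5.3] is
$$\operatorname*{minimize}_{\Theta\in X}\quad f(\Theta)\triangleq\frac1{2N}\sum_{\ell=1}^N\big(y_\ell-\psi_\Theta(x^\ell)\big)^2,\qquad\psi_\Theta\triangleq\max_{i\in[k_1]}A_i-\max_{j\in[k_2]}B_j .\tag{12}$$
Here $\Theta$ lists the affine functions $A_i$ and $B_j$ on $\mathbb R^d$, and $X$ is a polyhedron. Define $\omega\triangleq\omega(k_1)+\omega(k_2)$, where
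$$\omega(k)\triangleq\begin{cases}k-1&\text{if }d=1\text{ or }k=1,\\ (k-1)(d+1)-1&\text{otherwise.}\end{cases}$$

**Proposition 10.** Fix $d,k_1,k_2\ge1$. There are positive constants $c$ and $C$, depending only on these integers, such that the following statements hold.

(a) Every instance of (12) has at most $CN^\omega$ d-stationary values.

(b) For all large $N$, some instance with $X$ equal to the whole space has at least $cN^\omega$ distinct locally minimum values. Its responses can be taken within any prescribed positive tolerance of the values of a fixed model $\psi_{\Theta^*}$.

**Proof.** (a) For a maximum of $k$ pieces, call an assignment of samples to pieces a *pattern* if some parameter makes each assigned piece the unique active one at its sample. Replacing the strict inequalities by weak ones gives a closed convex cone for each pattern. These cones cover the parameter space, since parameters without ties are dense.

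On the intersection of $X$ with a product of two such cones, one for each maximum, $f$ is convex. Every d-stationary point in this intersection therefore minimizes $f$ on it. So it suffices to show that there are $O(N^{\omega(k)})$ patterns.

This is trivial for $k=1$. For $k\ge2$, the ties $A_i(x^\ell)=A_{i'}(x^\ell)$ define $O(N)$ hyperplanes through the origin in the space of differences $(A_i-A_1)_{i\ge2}$. This space has dimension $(k-1)(d+1)$, so there are $O(N^{(k-1)(d+1)-1})$ regions. For $d=1$, each piece is uniquely active on an interval, which leaves only $O(N^{k-1})$ patterns.

(b) The case $\omega=0$ is trivial, so assume $\omega\ge1$.

• **Step 1: the reference model.** We first construct a maximum of $k$ pieces together with $\omega(k)$ *probes*, which are points where exactly two pieces are active.

If $d=1$, take $A_i^*(x)=2ix-i^2$ and the probes $i-\frac12$ for $2\le i\le k$.

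If $d\ge2$, take $A_1^*=0$ and $A_i^*(x)=2ix_1-i^2-x_2$ for $i\ge2$. For each $i\ge2$, choose $d$ affinely independent probes on the hyperplane $A_i^*=0$, close to $(i,i^2,0,\dots,0)$. Exactly the pieces $1$ and $i$ are active there. For each $i\ge3$, add the probe $(i-\frac12,0,\dots,0)$. It lies off that hyperplane, and exactly the pieces $i-1$ and $i$ are active there. This gives $(k-1)d+k-2=\omega(k)$ probes when $k\ge2$.

To a probe $p$ with active pieces $i'<i$, attach the linear functional $\sigma(\Theta)\triangleq A_i(p)-A_{i'}(p)$. These functionals are linearly independent. Indeed, in a nontrivial linear relation, the largest index $i$ involved would give a relation among evaluations of $A_i$ at affinely independent points.

Use this construction for both maxima. Translate the second generically in $\mathbb R^d$, so that the two share no tie hyperplane and the probes of each avoid the tie hyperplanes of the other. We obtain a parameter $\Theta^*$, probes $p_1,\dots,p_\omega$, and independent functionals $\sigma_1,\dots,\sigma_\omega$.

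Adding one affine function to all $A_i$ and $B_j$ changes neither $f$ nor the $\sigma_s$. We may therefore restrict perturbations $\xi$ of $\Theta^*$ to the subspace $\mathcal L$ on which the $B_1$-component is zero. The $\sigma_s$ remain independent on $\mathcal L$, and local minimizers on $\Theta^*+\mathcal L$ are local minimizers on the whole space.

• **Step 2: the data.** For each pair $(i,j)$ such that $A_i^*$ and $B_j^*$ are the unique active pieces on a nonempty open set, choose $d+1$ affinely independent *anchors* in that set. Give them the exact responses $\psi_{\Theta^*}(x)$.

Near $\Theta^*$, the predictions at the anchors are linear in $\Theta$. This linear map is injective on $\mathcal L$. To see this, note that an element of its kernel has equal $A_i$- and $B_j$-components for each of these pairs. Every piece occurs in some pair. Along a generic segment between two of the open sets, only one of $i,j$ changes at a time. All components are therefore equal, and hence zero.

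Fix a positive integer $J$. Choose numbers $\delta_{sj}>0$, for $s\in[\omega]$ and $j\in[J]$, so that the $J^\omega$ sums $\sum_s\delta_{s,j_s}$ are distinct. Let $w_s$ be the continuous piecewise affine function with integer breakpoints that vanishes outside $(0,2J)$ and at even integers, and satisfies $w_s(2j-1)=-\delta_{sj}$.

Put $\chi_s=1$ if $p_s$ belongs to the first maximum, and $\chi_s=-1$ otherwise. There are numbers $\eta_{st}$ such that
$$w_s(\sigma)=-2\chi_s\sum_{t=0}^{2J}\eta_{st}\max(\sigma-t,0),\qquad\sum_{t=0}^{2J}\eta_{st}=0 .\tag{13}$$
Choose a direction $u_s$ along which the difference of the two reference pieces active at $p_s$, ordered as in $\sigma_s$, has derivative $1$. For small $\varepsilon>0$, add the samples
$$x^{st}\triangleq p_s-\varepsilon t\,u_s,\qquad y_{st}\triangleq\psi_{\Theta^*}(x^{st})+\eta_{st}\qquad(t=0,\dots,2J).$$
Scaling the $\delta_{sj}$ makes all the $\eta_{st}$ as small as we wish. There are $\omega(2J+1)+O(1)$ samples. By repeating anchors, we reach any large $N$ with $J=N/(2\omega)-O(1)$.

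• **Step 3: the local minima.** Let $\xi\in\mathcal L$ with $\|\xi\|\le R$, and let $\varepsilon$ be small depending on $R$. At $x^{st}$, only pieces that are active at $p_s$ for $\Theta^*$ can be active for $\Theta^*+\varepsilon\xi$. Hence
$$\psi_{\Theta^*+\varepsilon\xi}(x^{st})-\psi_{\Theta^*}(x^{st})=\varepsilon\big[\mu_s(\xi)+\chi_s\max(\sigma_s(\xi)-t,0)\big]+O(\varepsilon^2\|\xi\|),$$
where $\mu_s$ is linear and independent of $t$. Expanding the squares in (12) and using (13), we obtain
$$2Nf(\Theta^*+\varepsilon\xi)=\sum_{s,t}\eta_{st}^2+\varepsilon\big[W(\xi)+\varepsilon E_\varepsilon(\xi)\big],\qquad W(\xi)\triangleq\sum_{s=1}^\omega w_s(\sigma_s(\xi)),$$
with
$$c_1\|\xi\|^2-C_1\|\xi\|\le E_\varepsilon(\xi)\le C_1(\|\xi\|^2+\|\xi\|).$$
The term $c_1\|\xi\|^2$ comes from the anchors. The positive constants $c_1$ and $C_1$ do not depend on $\varepsilon$ or $R$.

For each $\mathbf j\in[J]^\omega$, choose $\xi^{\mathbf j}\in\mathcal L$ with $\sigma_s(\xi^{\mathbf j})=2j_s-1$ for all $s$. Fix $R>\max_{\mathbf j}\|\xi^{\mathbf j}\|$ so large that
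$$c_1R^2-C_1R>C_1(\|\xi^{\mathbf j}\|^2+\|\xi^{\mathbf j}\|)\qquad\text{for all }\mathbf j.$$
The point $\xi^{\mathbf j}$ minimizes $W$ on the compact set
$$\Omega_{\mathbf j}\triangleq\{\xi\in\mathcal L\mid\|\xi\|\le R,\ |\sigma_s(\xi)-(2j_s-1)|\le1\text{ for all }s\}.$$

For small $\varepsilon$, the function $W+\varepsilon E_\varepsilon$ is larger at every boundary point of $\Omega_{\mathbf j}$ than at $\xi^{\mathbf j}$. Where $\|\xi\|=R$, this follows from the choice of $R$. On the rest of the boundary, $W$ exceeds $W(\xi^{\mathbf j})$ by at least $\min_{s,j}\delta_{sj}$, while $E_\varepsilon$ is bounded.

The minimum of $W+\varepsilon E_\varepsilon$ on $\Omega_{\mathbf j}$ is thus attained in the interior, and gives a local minimizer of $f$. This minimum equals $-\sum_s\delta_{s,j_s}+O(\varepsilon)$. For small $\varepsilon$, we obtain $J^\omega$ distinct locally minimum values. $\square$

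Placing independent oscillations along different parameter directions is an idea of Auer, Herbster and Warmuth [1], who obtained $\lfloor N/d\rfloor^d$ local minima for a single logistic neuron. Coordinatewise constructions for ReLU regression appear in [16, 19]. In (12) the pieces interact, and the sharp exponent is the number of degrees of freedom of the two partitions of $\mathbb R^d$ that they induce. For example, with $d=2$ and $k_1=k_2=3$, the worst-case number of locally minimum values has order $N^{10}$. This statement concerns constructed data, and it does not say that the values are far apart. It is therefore compatible with the clustering reported in [3].
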